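# Nearly Exact Local Search for the Traveling Salesman Problem in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $0<\varepsilon\le 1$ we give a neighborhood structure for the traveling salesman problem, defined without reference to the distances, whose local optima are all within a factor $1+\varepsilon$ of the optimum whenever the cities lie in the Euclidean plane. A best neighbor is found in $n^{O(1/\varepsilon)}$ steps, exact distances being added and compared at unit cost. The neighborhoods are exponentially large, and for $\varepsilon<1$ this is unavoidable. Neighborhoods of polynomial size guarantee no constant factor, even in the plane.

**Key words.** traveling salesman problem, local search, approximation scheme, treewidth

## 1. Introduction

In the traveling salesman problem (TSP) one is given the distances between $n$ cities and asks for a shortest *tour*, a circuit that visits every city once. Local search assigns to every tour a set of *neighbors*, and passes from the current tour to a shorter neighbor for as long as there is one. The neighbors are prescribed in advance, without regard to the distances. In $k$-opt, for instance, they are the tours obtained by exchanging at most $k$ edges. Two things are wanted of such a method. An iteration should take polynomial time, and every tour at which the method can stop, every *local optimum*, should be nearly as short as the optimum.

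Papadimitriou and Steiglitz [18] proved that for arbitrary distances these demands are incompatible unless $P=NP$. They cautioned that their theorem need not survive a restriction of the distances. They also showed, by means of a scheduling problem, that a neighborhood of exponential size can sometimes be searched quickly. Lower bounds on size, such as that of [20], therefore exclude only search by enumeration.

The most familiar restriction is that the cities be points of the Euclidean plane. Even there, $k$-opt fails the second demand. Its worst local optima are $\Theta(\log n/\log\log n)$ times the optimum for every fixed $k$, as Brodowsky, Hougardy and Zhong [4] proved, following Chandra, Karloff and Tovey [6]. Cohen-Addad and Mathieu [7] obtained the factor $1+\varepsilon$ from exchanges of bounded size when the points are random, and showed that the randomness cannot be dropped. The schemes of Arora [2] and Mitchell [16] achieve $1+\varepsilon$ on all planar instances, but they search families of tours constructed from the coordinates.

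We show that in the plane both demands can be met, for every $\varepsilon>0$. Declare two tours to be neighbors if their union has treewidth at most $w$. A best neighbor can be found in $n^{O(w)}$ steps, counting an addition or comparison of lengths as one step (Theorem 1). Our main result is that, on every planar instance, every local optimum is within a factor $1+O(1/w)$ of the optimum once $w$ exceeds an absolute constant (Theorem 2). We know of no earlier polynomially searchable neighborhood structures, independent of the distances, whose guarantee in the plane approaches 1. For points in general position, a simple choice of moves reaches this accuracy from any starting tour in polynomially many iterations (Theorem 3).

The distinction drawn in [18] between the size of a neighborhood and the cost of searching it is essential here. Any neighborhood structure that guarantees a fixed factor below 2 in the plane has neighborhoods of exponential size (Theorem 4). One that guarantees any constant factor has neighborhoods of superpolynomial size (Theorem 5). Neither statement needs a hypothesis from complexity theory.

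The proof of Theorem 2 superimposes the current tour on an optimal one and exchanges edges around groups of faces of the resulting map. Analyzing local search by dividing a planar graph built from two solutions is due to Chan and Har-Peled [5] and Mustafa and Ray [17]; we use the partitions of Klein, Plotkin and Rao [14] in place of their separators. Giving up a small fraction of the cost to obtain bounded treewidth is the method of Baker [3] and, for the TSP, of Klein [13]. Dynamic programming over graphs of small width has been used to merge given tours [8] and to accelerate $k$-opt [10]. Other exponential neighborhoods are surveyed in [11].

## 2. Neighborhoods of bounded treewidth

Tours are regarded as sets of edges on the cities $1,\dots,n$, where $n\ge3$. We write $c(f)$ for the length of $f$, and $\mathrm{opt}$ for the least length of a tour. An instance is *planar* if the cities are points of the plane, not necessarily distinct, with their Euclidean distances. Lengths are exact real numbers, added and compared at unit cost.

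DEFINITION. A *neighborhood structure* $N$ assigns to each tour $f$ a set $N(f)$ of tours, the same for all instances. A tour $f$ is a *local optimum* if no member of $N(f)$ is shorter. The structure is *$\varepsilon$-approximate in the plane* if every local optimum of every planar instance satisfies $c(f)\le(1+\varepsilon)\,\mathrm{opt}$.

Recall that a *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Each edge must lie within some bag, and the bags containing a given vertex must form a nonempty subtree. The graph has *treewidth* at most $w$ if it has a decomposition with bags of size at most $w+1$.

DEFINITION. For $w\ge2$,
$$N_w(f)=\{s:\ s\text{ is a tour and the graph } f\cup s\text{ has treewidth at most }w\}.$$

If $s\ne f$ has at most $k$ edges outside $f$, deleting one end of each of them turns $f\cup s$ into a forest. Hence $N_{k+1}$ contains all $k$-opt moves.

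THEOREM 1. *For arbitrary distances, a shortest tour in $N_w(f)$ can be found in $n^{O(w)}$ steps.*

*Proof.* We may assume $w<n$. A tree decomposition can be put, without enlarging its bags, into the following rooted form [9, Ch. 7]. The root and the leaves have empty bags, and every other node introduces a vertex, forgets a vertex, or joins two children with equal bags.

Consider a node of such a decomposition of $f\cup s$. Let $B$ be its bag, $U$ the set of cities forgotten at or below it, and $P$ the set of edges of $s$ with an end in $U$. No edge of $f$ joins $U$ to a city outside $B\cup U$. Thus $U$ is a union of components of $f-B$, of which there are at most $w+1$. Although $s$ is unknown, there are only $n^{O(w)}$ possibilities for $(B,U)$.

Accordingly, we generate triples $(B,U,P)$ from $(\emptyset,\emptyset,\emptyset)$ by three operations.

1. If $|B|\le w$, add to $B$ a city outside $B\cup U$.
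2. Move from $B$ to $U$ a city $v$ whose two neighbors on $f$ lie in $B\cup U$. At the same time add to $P$ edges from $v$ to the rest of $B$, so that $v$ has degree 2.
3. Combine $(B,U_1,P_1)$ and $(B,U_2,P_2)$, where $U_1,U_2$ are nonempty and disjoint, into $(B,U_1\cup U_2,P_1\cup P_2)$.

A result is discarded unless $P$ is a tour or a union of disjoint paths. A derivation of $(\emptyset,\{1,\dots,n\},s)$ is a tree decomposition of $f\cup s$ with bags of size at most $w+1$, and every decomposition in the rooted form gives such a derivation. The tours so derived are therefore exactly those of $N_w(f)$.

The *state* of a triple consists of $B$, $U$, the degrees in $P$ of the cities of $B$, and the pairing of the ends of the paths of $P$. The legality of an operation and the resulting state depend only on the states of its arguments and on the cities and edges chosen. So it suffices to keep a cheapest triple for each of the $n^{O(w)}$ states, computed in increasing order of $|U|$ and then of $|B|$. □

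## 3. The quality of local optima in the plane

THEOREM 2. *There is an absolute constant $A$ such that, for $0<\varepsilon\le1$ and $w\ge A/\varepsilon$, the structure $N_w$ is $\varepsilon$-approximate in the plane.*

The proof rests on three lemmas. Call a tour *simple* if, drawn with straight edges, it traces a simple closed curve. Cities at the same point are then consecutive on it. The first lemma is a form of the classical fact that short tours do not cross themselves [12], stated so as to cover degenerate positions.

LEMMA 1. *Suppose that a tour $f$ of a planar instance cannot be shortened by exchanging at most four edges. Then either $f$ is simple, or the cities are collinear and $f$ is optimal.*

*Proof.* We may assume $c(f)>0$. Let $\gamma$ be the closed curve traced by $f$, parametrized by arc length modulo $c(f)$. Suppose that $\gamma(t)=\gamma(t')=x$ with $t\ne t'$. At time $t$ the tour comes from a city $a$ not at $x$, visits a possibly empty run of cities at $x$, and proceeds to a city $b$ not at $x$. Define $a',b'$ likewise for $t'$.

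Delete the edges of positive length in these two passages; there are at most four. Besides the two runs, there remain a path from $b$ to $a'$ and a path from $b'$ to $a$. They can be closed into a tour by the links $ab$ and $a'b'$, or by the links $aa'$ and $bb'$. In either case one link, of our choice, may be direct, while the other passes through $x$ and collects both runs.

None of these four tours is shorter than $f$. Hence $x$ lies on each of the segments $ab$, $a'b'$, $aa'$, $bb'$. Both passages are therefore straight, and their directions are opposite. In particular $\gamma(t+u)=\gamma(t'-u)$ for small $|u|$.

The same reasoning applies at every double point. By continuity, the equality persists and the two passages remain straight as $u$ moves in either direction, until the parameters $t+u$ and $t'-u$ meet. Thus $\gamma$ runs once along a segment and back. The ends of the segment are cities, so no tour is shorter. □

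The second lemma concerns plane graphs. It uses two known results.

**(I)** There is an absolute constant $\kappa$ with the following property. For every connected planar graph and every positive integer $\Delta$, there is a random partition of the vertices such that any two vertices of one part are at distance at most $\Delta$ in the whole graph, and, for each vertex $v$, the probability that some vertex within distance 2 of $v$ lies outside the part of $v$ is at most $\kappa/\Delta$. Distances here count edges. This is the padded decomposition theorem, which originates in [14]; see [1].

**(II)** A planar graph in which every vertex is within distance $r$ of some fixed vertex has treewidth at most $3r+1$ [19].

LEMMA 2. *Let $G$ be a plane graph, possibly with parallel edges, whose edges have nonnegative lengths and are partitioned into two Hamiltonian circuits $F$ and $H$. For every positive integer $\Delta$ there are multisets of edges $M_1,\dots,M_q$, with $q$ at most the number of faces of $G$, such that*

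(a) *each $M_j$ connects all vertices of $G$ and has even degrees, none exceeding* 6;

(b) *each graph $F\cup M_j$ has treewidth at most $6\Delta+10$;*

(c) $\displaystyle\sum_j\bigl(c(F)-c(M_j)\bigr)\ \ge\ (1-2\kappa/\Delta)\,c(F)-c(H)$.

*Proof.* All degrees of $G$ equal 4. Its faces can therefore be colored black and white so that every edge $e$ borders exactly one black face, say $\beta(e)$.

Apply (I) to the dual of $G$, obtaining a random partition of the faces. Call an edge $e\in F$ *exposed* if some face within dual distance 2 of $\beta(e)$ lies in a different part from $\beta(e)$. The expected total length of the exposed edges is at most $(\kappa/\Delta)c(F)$. Fix a partition for which their length is at most this amount.

For a part $X$ let $E_X=\{e:\beta(e)\in X\}$, and ignore the parts for which this set is empty. The sets $E_X$ partition the edges of $G$. Let $M_X$ consist of
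$$F\setminus E_X,\qquad H\cap E_X,\qquad\text{and two copies of each exposed edge in }E_X .$$
These are the required multisets. Summing $c(F)-c(M_X)$ over the parts gives $c(F)-c(H)$ less twice the length of the exposed edges. This proves (c).

We turn to (a). At each vertex the four edges fall into two pairs, one for each black corner, and $E_X$ contains both edges of a pair or neither. So $E_X$ has even degrees. The multiset $M_X$ is the symmetric difference of $F$ and $E_X$ together with some doubled edges, so its degrees are even too. They are at most 6, since an edge of $H$ occurs at most once and an edge of $F$ at most twice.

Suppose that $M_X$ does not connect all vertices. Then some minimal edge cut of $G$ contains no edge of $M_X$. The edges of a minimal cut form a circuit in the dual. Both $F$ and $H$ meet the cut, because they are Hamiltonian. Going around the dual circuit, we therefore find consecutive edges $e\in F$ and $e'\in H$.

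Since neither edge is in $M_X$, we have $e\in E_X$ and $e'\notin E_X$. The two edges border a common face, so $\beta(e)$ and $\beta(e')$ are at dual distance at most 2. Hence $e$ is exposed and belongs to $M_X$, a contradiction.

For (b), consider the plane graph $K=F\cup E_X$, which contains every edge of $M_X$. Form a plane graph $K^+$ by placing a new vertex, the *center*, in each face of $K$ and joining it to all vertices on the boundary of that face. Every face of $G$ lies in a face of $K$. Adjacent faces of $G$ lie in equal or adjacent faces of $K$, whose centers are at distance at most 2 in $K^+$.

Choose a face in $X$, and let $z$ be the center of the face of $K$ containing it. All faces in $X$ are within dual distance $\Delta$ of the chosen one. It follows that every end of an edge of $E_X$ is within distance $2\Delta+1$ of $z$ in $K^+$.

Every face of $K$ has such an end on its boundary. Indeed, a boundary containing no edge of $E_X$ consists of edges of $F$. As it contains a circuit, it is then all of $F$ and passes through every vertex. Consequently all centers are within distance $2\Delta+2$ of $z$, and all vertices of $K^+$ are within distance $2\Delta+3$. By (II), $K^+$ has treewidth at most $6\Delta+10$, and so has its subgraph $K$. □

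A face may have arbitrarily many edges, so these exchanges are not bounded in size. Theorem 4 below shows that they cannot be.

LEMMA 3. *Let $A=576\kappa+204$, $0<\varepsilon\le1$ and $w\ge A/\varepsilon$. If $f$ is a simple tour of a planar instance and $c(f)>(1+\varepsilon)\,\mathrm{opt}$, then some $s\in N_w(f)$ has*
$$c(s)\le\Bigl(1-\frac{\varepsilon}{4n^2}\Bigr)c(f).$$

*Proof.* Suppose first that the cities are distinct points. They are not collinear, because $f$ is simple. By Lemma 1 an optimal tour $g$ is also simple. No edge of $f$ or $g$ has a city in its interior. An edge of $f$ and an edge of $g$ that meet therefore coincide, share only an end, or cross at a single interior point.

Make every crossing point a vertex, and draw the two copies of each common edge slightly apart, retaining their lengths. We obtain a plane graph $G$ as in Lemma 2, in which $F$ and $H$ are subdivisions of $f$ and $g$. An edge of $f$ crosses at most $n-3$ edges of $g$, so $G$ has at most $n(n-2)$ vertices. By Euler's formula it has at most $n^2$ faces.

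Apply Lemma 2 with $\Delta=\lceil 8\kappa/\varepsilon\rceil$. Since $\mathrm{opt}<c(f)/(1+\varepsilon)\le(1-\varepsilon/2)c(f)$, the right side of (c) is at least $\varepsilon c(f)/4$. So one of the multisets, say $M$, has length at most $(1-\varepsilon/(4n^2))\,c(f)$.

By (a), $M$ has an Euler circuit, which visits every vertex at least once and at most three times. Select one visit to each city, and let $s$ be the tour through the cities in the order of the selected visits. The triangle inequality gives $c(s)\le c(M)$.

It remains to bound the treewidth of $f\cup s$. For a city $v$, let $W(v)$ be the set of vertices of $G$ on the following two walks, ends included:

- the path in $F$ from $v$ to its successor on $f$;
- the stretch of the Euler circuit from the selected visit to $v$ to the next selected visit.

The set $W(v)$ is connected in $F\cup M$. If $u$ and $v$ are adjacent in $f\cup s$, then $W(u)$ and $W(v)$ intersect. Each vertex of $G$ lies in at most six of these sets, at most two on account of the paths and at most four on account of the stretches.

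Take a tree decomposition of $F\cup M$ given by (b), and replace each bag by the set of cities $v$ for which $W(v)$ meets it. The bags meeting a connected set form a subtree. We thus obtain a tree decomposition of $f\cup s$ with bags of size at most $6(6\Delta+11)$.

Finally, suppose that some cities coincide. The cities at one point form a run on $f$. Apply the argument to the distinct points, and let $s$ traverse each run using its edges in $f$. In every bag replace a point by the first and last cities of its run. The interior of the run is a path between these two cities and can be covered by additional bags of size 3. All bags now have size at most $12(6\Delta+11)\le A/\varepsilon$, so $s\in N_w(f)$. □

*Proof of Theorem 2.* Take $A$ from Lemma 3, and let $f$ be a local optimum. Since $w\ge5$, no exchange of at most four edges shortens $f$. By Lemma 1, $f$ is optimal or simple. In the second case Lemma 3 gives $c(f)\le(1+\varepsilon)\,\mathrm{opt}$. □

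The search need not be run to its end in order to attain this accuracy.

THEOREM 3. *Let $\varepsilon$ and $w$ be as in Theorem 2, and let the cities be distinct points of the plane, no three collinear. In each iteration remove a crossing by a 2-opt move if there is one, and otherwise pass to a shortest tour in $N_w(f)$, stopping if that is no improvement. From any starting tour, the length is at most $(1+\varepsilon)\,\mathrm{opt}$ within $O(\varepsilon^{-1}n^5\log n)$ iterations.*

*Proof.* The starting tour has length at most $n\cdot\mathrm{opt}$, and every move shortens the tour. A tour without crossings is simple. By Lemma 3, at most $1+4\varepsilon^{-1}n^2\ln n$ moves of the second kind are made while the length exceeds $(1+\varepsilon)\,\mathrm{opt}$, and the search cannot stop during this period. Van Leeuwen and Schoone [15] proved that any sequence of consecutive 2-opt moves, each removing a pair of crossing edges, has length $O(n^3)$. □

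## 4. The size of approximate neighborhoods

We now show that accuracy of this kind is out of reach of enumeration. Both proofs below number the cities along a given tour $f$ and construct a random planar instance on which $f$ is always too long, although each particular tour is very unlikely to be shorter than $f$.

THEOREM 4. *For every $0<\varepsilon<1$ there is $\mu>1$ such that, for all sufficiently large $n$, a neighborhood structure that is $\varepsilon$-approximate in the plane has $|N(f)|\ge\mu^n$ for every tour $f$.*

*Proof.* We begin with a ladder bent almost into a circle. Fix a small $\alpha\in(0,\tfrac12]$, and put
$$m=\lfloor n/3\rfloor,\qquad \theta=\frac{2\pi-\alpha}{m-1},\qquad \delta=\alpha\theta .$$
We take $n$ large enough that $\theta\le\alpha$. For $1\le j\le m$ let the *sites* $x_j$ and $y_j$ have polar angle $j\theta$ and radii $1$ and $1+\delta$, respectively. Call the edges $x_jy_j$ *rungs*, and write $h(t)=2\sin(t/2)$.

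The tour $f_0=(y_1,\dots,y_m,x_m,\dots,x_1)$ has length
$$c(f_0)=(2m-2)(1+\delta/2)\,h(\theta)+2\delta,$$
which tends to $2(2\pi-\alpha)$. Going once around the inner sites, with a detour to each outer one, costs at most $2\pi+2m\delta\le2\pi(1+2\alpha)+o(1)$. We can therefore choose $\alpha$ so that $c(f_0)>(1+\varepsilon)\,\mathrm{opt}$ for all large $m$.

We claim that a tour of the sites that is shorter than $f_0$ has more than $\alpha m/7$ rungs. Put
$$\psi(t)=h\bigl(\min\{(t+1)\theta,\alpha\}\bigr)-h(\theta),\qquad t\ge0 .$$
This function is nondecreasing and concave with $\psi(0)=0$, hence subadditive.

Consider an edge between sites of radii $r,r'$ whose indices differ by $j\ge1$. Its squared length is $(r-r')^2+rr'h(j\theta)^2$. Since $h\le2$ and $j\theta\le2\pi-\alpha$, its length is at least
$$\frac{r+r'}2\,h(j\theta)\ \ge\ \frac{r+r'}2\,h(\theta)+\psi(j-1).$$

Let $s_0$ be a tour of the sites with $u$ rungs. Over its other $2m-u$ edges, the numbers $(r+r')/2$ sum to $(2m-u)(1+\delta/2)$. The differences $j$ sum to at least $2(m-1)$, so the numbers $j-1$ sum to at least $u-2$. Therefore
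$$c(s_0)-c(f_0)\ \ge\ (u-2)\bigl(\delta-(1+\delta/2)h(\theta)\bigr)+\psi(\max\{u-2,0\}).$$

For $u\le2$ the right side is nonnegative, because $\delta<h(\theta)$. If $u\ge3$ and $(u-1)\theta\le\alpha$, then $\psi(u-2)\ge(u-2)\theta\cos(\alpha/2)$, and the right side is at least
$$(u-2)\,\theta\,\bigl(\alpha-\delta/2-\alpha^2/8\bigr)>0 .$$
So a shorter tour has $u>\alpha/\theta$, which exceeds $\alpha m/7$ for large $m$. This proves the claim.

Now let $f=(1,\dots,n)$, and place the cities at the sites in the order of $f_0$. Each of $y_1,\dots,y_{m-1}$ receives one or two cities, according to independent fair coins. Each inner site receives one city, and $y_m$ receives the remainder. The city at $x_j$ is always $n+1-j$. Let $S_j$ be the number of the first city at $y_j$. For every outcome, $c(f)=c(f_0)>(1+\varepsilon)\,\mathrm{opt}$.

Fix a tour $s$, and consider an outcome for which $c(s)<c(f)$. Shortcutting $s$ to one city per site and applying the claim, we see that $s$ has more than $\alpha m/7$ edges between inner and outer cities. Since $c(s)<13$ for large $m$, more than $\alpha m/14$ of these have length at most $182/(\alpha m)$. For large $m$, such a short edge joins sites $x_j,y_i$ with $|i-j|\le D$, where $D$ is an integer depending only on $\alpha$.

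Call $j$ a *hit* if one of the two neighbors of city $n+1-j$ on $s$ has a number within $2D+1$ of $S_j$. A short edge at $x_j$ with $j<m-D$ makes $j$ a hit. There are thus at least $\lambda m$ hits, where $\lambda=\alpha/30$ and $m$ is large.

For $j$ to be a hit, $S_j$ must lie in a set of at most $8D+6$ integers determined by $s$. Given the coins that determine $S_{j-L}$, no value of $S_j$ has probability above $1/\sqrt L$. Choose a constant integer $L$ so large that $p=(8D+6)/\sqrt L$ satisfies $p^\lambda\le1/4$.

Any $t$ given indices in one residue class modulo $L$ are all hits with probability at most $p^{t-1}$. If $s$ is shorter than $f$, some class contains at least $\lambda m/L$ hits. Hence
$$\Pr[c(s)<c(f)]\ \le\ L\,2^{m/L+1}p^{\lambda m/L-1}\ \le\ (2L/p)\,2^{-m/L}.$$
For every outcome some member of $N(f)$ must be shorter than $f$. Therefore $|N(f)|\ge(p/2L)\,2^{m/L}$. □

For larger $\varepsilon$ we show that a neighborhood of polynomial size cannot escape the bad instances of $k$-opt.

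THEOREM 5. *Fix $\varepsilon>0$ and a positive integer $d$. For all sufficiently large $n$, a neighborhood structure that is $\varepsilon$-approximate in the plane has $|N(f)|>n^d$ for every tour $f$.*

*Proof.* Put $k=16d+4$. By the lower bound of [4], there are $m\ge3$ distinct points of the plane and a tour $f_0=(1,\dots,m)$ of them such that $c(f_0)>(1+\varepsilon)\,\mathrm{opt}$, although no exchange of at most $k$ edges shortens $f_0$. Let $C$ be $c(f_0)$ divided by the least distance between two of the points. Neither $m$ nor $C$ depends on $n$.

Let $f=(1,\dots,n)$ and $L=\lfloor n/m\rfloor$. For $1\le i<m$ choose an integer $t_i$ uniformly from $((i-1)L,\,iL]$, independently, and put $t_0=0$ and $t_m=n$. Place the cities of the *block* $(t_{i-1},t_i]$ at point $i$. Again $c(f)>(1+\varepsilon)\,\mathrm{opt}$ for every outcome.

Fix a tour $s$. Call an index $i<m$ *broken* if $s$ has no edge between blocks $i$ and $i+1$. We first show that if $c(s)<c(f)$, the number $b$ of broken indices exceeds $2d$.

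The edges of $s$ between different blocks form a connected multigraph on the $m$ points, with even degrees and length $c(s)$. Let $R$ consist of the edge $\{m,1\}$ and the edges $\{i,i+1\}$ with $i$ broken. The multigraph contains a copy of $f_0\setminus R$, which consists of $b+1$ paths. Let $M'$ be the rest of it, and choose $b$ edges of $M'$ that connect these paths. Mark the ends of the chosen edges and of the edges in $R$. At most $4b+2$ points are marked.

An unmarked point $v$ has even degree in $M'$. Eliminate it from $M'$ by repeatedly replacing two edges $xv,vy$ by $xy$, discarding loops. When all unmarked points have been treated, the whole multigraph is still connected, has even degrees and is no longer than before. Each unmarked point now meets only its two edges of $f_0$.

Shortcutting an Euler circuit gives a tour shorter than $f_0$ that retains every edge of $f_0$ with two unmarked ends. It exchanges at most $8b+4$ edges. Thus $8b+4>k$, that is, $b>2d$.

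Let $I_i$ be the union of blocks $i$ and $i+1$; it is determined by $t_{i-1}$ and $t_{i+1}$. Let $\mathcal E_i$ be the event that $i$ is broken and fewer than $C$ edges of $s$ leave $I_i$. If $\mathcal E_i$ occurs, then $s$ induces fewer than $C$ paths on $I_i$, and $t_i$ is the largest city on one of them. So $\mathcal E_i$ has probability at most $C/L$, given $t_{i-1}$ and $t_{i+1}$. Moreover, the events with indices of one parity are independent once the $t_i$ of the other parity are given.

A tour shorter than $f$ has fewer than $C$ edges between different blocks. Hence, if $c(s)<c(f)$, the event $\mathcal E_i$ occurs for every broken index, and in particular for $d+1$ indices of one parity. It follows that
$$\Pr[c(s)<c(f)]\le2^m(C/L)^{d+1}=O(n^{-d-1}).$$
Since $N(f)$ must contain a shorter tour for every outcome, $|N(f)|=\Omega(n^{d+1})$. □

Theorem 2 depends on the plane in two ways: the current tour must be a simple curve, and its union with an optimal tour must have faces. We make no claim for higher dimensions, nor for rounded or rectilinear distances, under which a local optimum may cross itself. Whether some polynomially searchable neighborhood structure is $\varepsilon$-approximate in three dimensions for every $\varepsilon>0$ is left open.
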